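# Susceptibility Propagation with Diagonal Consistency Is Asymptotically Exact for Sparse-plus-Dense Ising Models at High Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yasuda and Tanaka combined belief propagation with diagonal consistency of the linear response in order to treat sparse and dense networks by one method. We prove that this method is asymptotically exact for Ising models whose couplings are the sum of a bounded-degree, locally tree-like matrix and a rotationally invariant random matrix. The result holds at high temperature, under a uniform convexity condition for which we give explicit sufficient criteria. For all external fields simultaneously, every solution with a positive definite susceptibility gives the magnetizations with vanishing mean square error, and the susceptibility matrix with vanishing normalized trace-norm error. If the sparse part is not negligible and the dense spectrum is not semicircular, there are fields for which belief propagation and the adaptive Thouless-Anderson-Palmer equation both fail. The proof rests on a finite-size theorem for arbitrary couplings, which bounds the error of a convex approximate free energy by its internal inconsistencies.

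## I. Introduction

Two families of mean-field methods are commonly used to compute magnetizations and susceptibilities of Markov random fields. Belief propagation (BP) and its linear response, susceptibility propagation (SusP), are designed for sparse networks with few short loops. The adaptive Thouless-Anderson-Palmer (TAP) equation [2] is designed for dense networks with weak but correlated couplings.

Yasuda and Tanaka [1] joined the two families. They added a diagonal term to the Bethe free energy and fixed it by requiring the linear response to satisfy $\chi_{ii}=1-m_i^2$. On the basis of experiments with 22 spins, they argued that this *improved susceptibility propagation* (I-SusP) is robust with respect to the network structure. They also expected the added term to act as an Onsager reaction. Raymond and Ricci-Tersenghi [3] studied the same constraint in a weak-coupling expansion. These arguments leave open whether the combination is exact on models that neither of its ingredients can solve.

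The rigorous results known to us treat the two kinds of network separately. On locally tree-like graphs, the Bethe prediction is known for ferromagnets [4], and the free energy is determined locally under a spectral condition [5]. For rotationally invariant couplings, the TAP equations of Parisi and Potters [6] were proved at sufficiently high temperature in Ref. [7]. The replica-symmetric free energy was obtained under an explicit norm condition in Ref. [8], and Ref. [9] gives the limiting pressure at all temperatures. For the Sherrington-Kirkpatrick (SK) model, covariances are compared with the inverse TAP Hessian in Ref. [10]. Models with both sparse and dense interactions have been studied by the replica method [11].

In this paper, we prove that I-SusP is asymptotically exact at high temperature for the sum of a bounded-degree, locally tree-like network and a rotationally invariant dense network (Theorem 2). The method is given only the sum. It knows neither the decomposition nor the spectrum of the dense part. We also prove that BP and the adaptive TAP equation both fail on these models, for suitable fields, when the sparse part is not negligible and the spectrum is not semicircular (Theorem 3).

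The proof explains why matching the diagonal is so effective. Where the error of an approximate free energy is extremal, the true and approximate susceptibility matrices are ordered. Two ordered matrices with the same diagonal are equal. Section II turns this observation into an error bound for arbitrary couplings.

## II. Error Bound from Diagonal Consistency

### A. Gibbs Free Energy and Susceptibility

Consider the distribution on $S\in\{-1,+1\}^n$ given by
$$P(S)=Z^{-1}\exp\big(\tfrac12S^{\mathsf T}KS+h\cdot S\big),$$
where $K=\beta J$ is symmetric and $\beta$ has been absorbed into $h$. Its mean and covariance are denoted by $m^*$ and $\chi^*$.

For $m\in(-1,1)^n$, put
$$v_i=1-m_i^2,\qquad V=\operatorname{diag}(v_i),\qquad \bar v=n^{-1}\textstyle\sum_iv_i .$$
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. The normalized trace is $\operatorname{tr}=n^{-1}\operatorname{Tr}$.

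The Gibbs free energy (GFE), without its field term, is
$$G(m;K)=\min_{\nu:\ \mathbb E_\nu S=m}\Big\{\sum_S\nu(S)\ln\nu(S)-\tfrac12\mathbb E_\nu S^{\mathsf T}KS\Big\}.$$
It is concave in $K$. By the standard theory of exponential families, it is smooth, $\nabla G$ is the field that produces the mean $m$, and $\chi=(\nabla^2G)^{-1}$ is the corresponding covariance. Moreover, $\ln Z=\max_m\{h\cdot m-G\}$, with maximizer $m^*$. The true GFE satisfies
$$\operatorname{Tr}\chi=n\bar v,\qquad \frac{d}{dt}G(m;K+tX)=-\tfrac12\operatorname{Tr}X(\chi+mm^{\mathsf T}).\tag{1}$$

Let $G_0=G(\cdot\,;0)$, so that $\partial_iG_0=\tanh^{-1}m_i$ and $\nabla^2G_0=V^{-1}$. The identity $m_i=\langle\tanh(h_i+\sum_{j\ne i}K_{ij}S_j)\rangle$ gives $|h_i-\tanh^{-1}m_i|\le\sum_j|K_{ij}|$. Hence $G-G_0$ extends to a Lipschitz function on the closed cube.

### B. Inconsistencies of an Approximate Free Energy

Let $\hat G_t$, $0\le t\le t_1$, be an approximation of $G_t=G(\cdot\,;K+tX)$. We call the family *$\gamma$-convex* if $\hat G_t-G(\cdot\,;0)$ is smooth on $[0,t_1]\times[-1,1]^n$ and $\nabla^2\hat G_t\succeq\gamma I$ with $\gamma>0$. Its linear response is $\hat\chi_t=(\nabla^2\hat G_t)^{-1}$.

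The violations of Eq. (1) are the *diagonal inconsistency* and the *energy inconsistency*,
$$a_t=\sup_m|\operatorname{Tr}\hat\chi_t(m)-n\bar v|,\qquad e_t(m)=\partial_t\hat G_t(m)+\tfrac12\operatorname{Tr}X\big(\hat\chi_t(m)+mm^{\mathsf T}\big).$$
Neither involves the true model.

Imposing both consistencies is the idea of the self-consistent Ornstein-Zernike approximation [12]; see also Ref. [3]. The next proof is a maximum-principle argument. Related differential-equation methods for spin systems appear in Refs. [13, 14].

**Lemma 1.** For a $\gamma$-convex family and either choice of sign,
$$\Big[\sup_m\pm(\hat G_t-G_t)\Big]_{t=0}^{t=t_1}\le\int_0^{t_1}\Big(\sup_m\pm e_t+\tfrac12\|X\|a_t\Big)dt .$$

*Proof.* For small $\alpha>0$, let $f_t=\pm(\hat G_t-G_t)-\alpha\hat G_t$. This is a Lipschitz function minus $\alpha G(\cdot\,;0)$. The latter has infinite slope on the boundary of the cube, so $f_t$ attains its maximum at an interior point.

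At that point $\nabla^2f_t\preceq0$. Inversion reverses the order of positive definite matrices, and therefore
$$\pm\Big(\frac{\hat\chi_t}{1\mp\alpha}-\chi\Big)\succeq0 .$$
The trace norm of this matrix equals its trace. By Eq. (1),
$$\|\hat\chi_t-\chi\|_1\le a_t+O(\alpha),$$
where the last term is uniform in $t$ and $m$ at fixed $n$.

The function $t\mapsto\max f_t$ is Lipschitz. Where it is differentiable, its derivative is the value of $\partial_tf_t$ at a maximizer. This value is
$$\pm e_t\pm\tfrac12\operatorname{Tr}X(\chi-\hat\chi_t)-\alpha\partial_t\hat G_t\le\sup_m\pm e_t+\tfrac12\|X\|a_t+O(\alpha).$$
Integrate over $t$ and let $\alpha\to0$. ∎

**Theorem 1.** Let $J$ be any symmetric matrix. Let $\hat G_b$, $0\le b\le\beta$, be a $\gamma$-convex approximation of $G(\cdot\,;bJ)$ that is exact at $b=0$. Suppose that $0<\varepsilon\le1$ and
$$\int_0^\beta\Big(\sup_m|e_b|+\tfrac12\|J\|a_b\Big)db\le\varepsilon n.\tag{2}$$

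(i) We have $\sup_m|\hat G_\beta-G(\cdot\,;\beta J)|\le\varepsilon n$. For every $h$, the minimizer $\hat m$ of $\hat G_\beta-h\cdot m$ satisfies $\|\hat m-m^*\|^2\le4\varepsilon n/\gamma$.

(ii) If also $\|\hat\chi_\beta(m)-\hat\chi_\beta(m')\|_F\le L\|m-m'\|$ for all $m,m'$, then
$$\sup_m\|\hat\chi_\beta(m)-\chi(m)\|_1\le a_\beta+\Big(\frac{18}\gamma+\frac{L^2}4\Big)\varepsilon^{1/3}n .$$

*Proof.* The first bound is Lemma 1. It implies that the value of $\hat G_\beta-h\cdot m$ at $m^*$ exceeds its minimum by at most $2\varepsilon n$. Strong convexity gives the rest of (i).

For (ii), fix $m_0$ and a symmetric $X$ with $\|X\|\le1$. Put $\eta=\varepsilon^{1/3}$ and $t_1=\gamma\eta^2/4$. We approximate $G(\cdot\,;\beta J+tX)$, for $t\le t_1$, by
$$\tilde G_t(m)=\hat G_\beta(m)-\frac t2\Big(\operatorname{Tr}X\hat\chi_\beta(m_0)+m^{\mathsf T}Xm+\frac{\|m-m_0\|^2}{\eta}\Big).$$
Its Hessian differs from that of $\hat G_\beta$ by at most $\gamma\eta/2$ in norm. The family is thus $\gamma/2$-convex, and its linear response differs from $\hat\chi_\beta$ by at most $\eta/\gamma$. In addition,
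$$\operatorname{Tr}X\big(\hat\chi_\beta(m)-\hat\chi_\beta(m_0)\big)\le L\sqrt n\,\|m-m_0\|\le\frac{\|m-m_0\|^2}\eta+\frac{\eta L^2n}4 .$$
The inconsistencies of $\tilde G_t$ therefore satisfy
$$\tilde e_t\le\frac{n\eta}{2\gamma}+\frac{n\eta L^2}8,\qquad \tilde a_t\le a_\beta+\frac{n\eta}\gamma .$$
Lemma 1 gives
$$\tilde G_{t_1}(m_0)-G(m_0;\beta J+t_1X)\le\varepsilon n+t_1\Big(\frac{a_\beta}2+\frac{n\eta}\gamma+\frac{n\eta L^2}8\Big).$$
By concavity in $K$, Eq. (1) and part (i), the left side is at least
$$-\varepsilon n+\frac{t_1}2\operatorname{Tr}X\big(\chi(m_0)-\hat\chi_\beta(m_0)\big).$$
Rearranging and taking the supremum over $X$ proves (ii). ∎

## III. Improved Susceptibility Propagation on Sparse-plus-Dense Networks

### A. Bethe Free Energy and Diagonal Matching

The Bethe GFE is
$$G_{\rm B}(m;K)=G_0(m)+\sum_{i<j}\phi(K_{ij},m_i,m_j).$$
Here $\phi(k,x,y)$ is the GFE of two spins with coupling $k$ and means $x,y$, minus its value at $k=0$.

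Put $\theta=\tanh2k$ and $\Delta=(1-\theta xy)^2-\theta^2(1-x^2)(1-y^2)$. The two-spin solution (Eq. (7) of Ref. [1]) gives the correlation coefficient
$$\rho=\frac{\theta\sqrt{(1-x^2)(1-y^2)}}{1-\theta xy+\sqrt\Delta},\qquad \partial_k\phi=-xy-\rho\sqrt{(1-x^2)(1-y^2)}.\tag{3}$$
Since $\sqrt{(1-x^2)(1-y^2)}\le1-|xy|$, we have $\Delta\ge(1-\theta^2)(1-\theta xy)^2>0$. Consequently $|\rho|\le\tanh|k|$, and $\phi$ is real analytic in a neighborhood of $\mathbb R\times[-1,1]^2$. For bounded $k$,
$$\phi=-kxy-\tfrac12k^2(1-x^2)(1-y^2)+O(|k|^3),\tag{4}$$
and the same error bound holds for two derivatives in $(x,y)$.

Inverting the two-spin covariance matrices shows that $N=V^{1/2}\,\nabla^2G_{\rm B}\,V^{1/2}$ has entries
$$N_{ii}=1+\sum_{j\neq i}\frac{\rho_{ij}^2}{1-\rho_{ij}^2},\qquad N_{ij}=-\frac{\rho_{ij}}{1-\rho_{ij}^2}.\tag{5}$$

The message-passing equations of I-SusP [1] express three conditions on $m$ and a diagonal matrix $\Lambda$, into which we also absorb $\beta$:
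$$\nabla G_{\rm B}(m;K)+\Lambda m=h,\qquad \chi^\dagger=\big(\nabla^2G_{\rm B}(m;K)+\Lambda\big)^{-1},\qquad \chi^\dagger_{ii}=1-m_i^2.\tag{6}$$
In Ref. [1], $m$ is a minimizer of the extended Bethe GFE. Accordingly, an *I-SusP solution* $(m^\dagger,\chi^\dagger,\Lambda)$ will mean any solution of Eq. (6) with $\chi^\dagger\succ0$.

BP fixed points solve the first equation with $\Lambda=0$. Adaptive TAP solutions are defined like I-SusP solutions, with $\phi$ replaced by $-kxy$.

**Proposition 1.** An I-SusP solution exists for every $K$ and $h$.

*Proof.* Fix $m$ and let $M=\nabla^2G_{\rm B}+\Lambda$. On the set of $\Lambda$ with $M\succ0$, the function $\operatorname{Tr}VM-\ln\det M$ has a positive definite Hessian and compact sublevel sets. It has a unique critical point $\Lambda(m)$, which is continuous in $m$ and solves the last two equations in (6).

Since $M_{ii}\ge1/(M^{-1})_{ii}=1/v_i$, the numbers $\Lambda_i(m)$ are bounded below uniformly in $m$. For $r$ close to one, the $i$th component of $\nabla G_{\rm B}+\Lambda(m)m-h$ is therefore positive on the face $m_i=r$ of $[-r,r]^n$ and negative on the face $m_i=-r$. The Poincaré-Miranda theorem gives a zero. ∎

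### B. Model and Main Theorem

Let $J=A+W$, where both symmetric matrices depend on $n$.

The sparse part $A$ is supported on the edge set $E$ of a simple graph. We call it *tree-like* if its entries and the degrees are bounded uniformly in $n$ and, for every fixed $\ell$, only $o(n)$ vertices have a cycle in their ball of radius $\ell$. The signs of the entries are arbitrary.

The dense part $W$ has bounded norm, and its spectral distribution converges to a law $\mu$ with mean zero and variance $\sigma^2$. Let $\mathcal S$ be the set of symmetric matrices with entries in $[-1,1]$ that are supported on $E$ and the diagonal. We call $W$ *diffuse* if the following hold, where $\circ$ is the entrywise product.

- **(W1)** $\max_{i,j}|W_{ij}|\to0$.
- **(W2)** $\|W\circ W-\sigma^2\mathbf 1\mathbf 1^{\mathsf T}/n\|\to0$.
- **(W3)** $W$ is asymptotically free from every finite family of sequences in $\mathcal S$. That is, normalized traces of alternating products of centered polynomials tend to zero.

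If $W=O\operatorname{diag}(\lambda_i)O^{\mathsf T}$ with $O$ Haar orthogonal and independent of $A$ and of the eigenvalues, then $W$ is almost surely diffuse (Appendix A). This includes the SK model, the centered Hopfield model with Gaussian patterns and the random orthogonal model.

Let $g(\omega)=\int d\mu(t)/(\omega-t)$ for $\omega$ above the support of $\mu$, and let $z_\mu=\sup g$. The R-transform $R(z)=g^{-1}(z)-1/z$ is real analytic on $[0,z_\mu)$, with $R(0)=0$ and $R'(0)=\sigma^2$. We add the Parisi-Potters terms [6] for $W$ to the Bethe GFE for $A$:
$$\hat G_b(m)=G_{\rm B}(m;bA)-\frac b2m^{\mathsf T}Wm-\frac n2\int_0^{b\bar v}R(z)\,dz.\tag{7}$$
Its Hessian is $H_b-2b^2R'(b\bar v)mm^{\mathsf T}/n$, where
$$H_b(m)=\nabla^2G_{\rm B}(m;bA)-bW+bR(b\bar v)I .$$

We call $\beta\in(0,z_\mu)$ *stable* if there is $\gamma>0$ such that, for all large $n$, all $b\in[0,\beta]$ and all $m$,
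$$H_b(m)-\frac{2b^2}n\max\{\sigma^2,R'(b\bar v)\}\,mm^{\mathsf T}\succeq\gamma I.\tag{8}$$
This is our high-temperature assumption. The term with $R'$ makes Eq. (7) $\gamma$-convex. The term with $\sigma^2$ is the corresponding rank-one term in the Bethe Hessian of the whole network.

**Theorem 2.** Let $A$ be tree-like, $W$ diffuse and $\beta$ stable. As $n\to\infty$,
$$\sup_m|G(m;\beta J)-\hat G_\beta(m)|=o(n).\tag{9}$$
Uniformly over all $h\in\mathbb R^n$ and all I-SusP solutions for $K=\beta J$,
$$\frac1n\|m^\dagger-m^*\|^2\to0,\qquad \frac1n\|\chi^\dagger-\chi^*\|_1\to0,\tag{10}$$
and, with $v$ evaluated at $m^\dagger$,
$$\frac1n\sum_iv_i^2\Big(\Lambda_i-\big[\beta R(\beta\bar v)-\beta^2\sigma^2\bar v\big]\Big)^2\to0.\tag{11}$$

Equation (9) determines $\ln Z$ up to $o(n)$ for every field, including fields that depend on the couplings. Equation (11) identifies $\Lambda$ as the part of the Onsager reaction that BP misses.

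The following criteria are proved in Appendix B.

**Proposition 2.** Let $\lambda=\limsup_n\lambda_{\max}(W)$ and $\tau_{ij}=\tanh(\beta|A_{ij}|)$. Then $\beta>0$ is stable if
$$\limsup_n\max_i\sum_j\frac{\tau_{ij}}{1+\tau_{ij}}+\max\{\beta\lambda,\,2\beta^2\sigma^2\}<1.\tag{12}$$
It is also stable if $\beta(\|A\|+\|W\|)\le c_0$ for all $n$, where $c_0>0$ is an absolute constant.

For $W=0$ and unit couplings on a $d$-regular graph, Eq. (12) is the tree uniqueness condition $(d-1)\tanh\beta<1$. For $A=0$, it gives $\beta<1/2$ in the SK model and $\beta<1/\sqrt2$ for $\mu=(\delta_1+\delta_{-1})/2$. Both ranges extend beyond the bound $\|\beta W\|<1/2$ that appears in Ref. [8].

### C. Consistency of the Combined Free Energy

Below, $c$ and $C$ are positive constants independent of $n$, $m$ and $h$. We repeatedly use the following observation. If $M\succeq\gamma I/2$ and $\|M-V^{-1}\|$ is bounded, then
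$$cV^{-1}\preceq M\preceq CV^{-1}.\tag{13}$$
Indeed, $V^{-1}\preceq M+CI\preceq(1+2C/\gamma)M$, and $I\preceq V^{-1}$. In particular,
$$\Psi_b=V^{-1/2}H_b^{-1}V^{-1/2}$$
and its inverse are bounded. Let $\rho_b$ be the matrix with unit diagonal and with the entries (3) for the couplings $bA$ off the diagonal.

**Lemma 2.** For each $b\in[0,\beta]$, uniformly in $m$,
$$\sum_i|(\Psi_b)_{ii}-1|+\sum_{(i,j)\in E}|(\Psi_b-\rho_b)_{ij}|=o(n).$$

*Proof.* Take arbitrary sequences $m=m_n$ and $X=X_n\in\mathcal S$. It suffices to show that $f_n(b)=\operatorname{tr}X(\Psi_b-\rho_b)$ tends to zero on $[0,\beta]$.

*Step 1: reduction to small $b$.* By Eq. (3), the bounded degrees and the analyticity of $R$, the matrices $\rho_b$ and $\Psi_b^{-1}$ are holomorphic and uniformly bounded in a complex neighborhood of $[0,\beta]$ that does not depend on $n$. On the real segment, $\Psi_b^{-1}\succeq cI$. Cauchy's estimate then shows that $\Psi_b$ is holomorphic and uniformly bounded in a smaller such neighborhood. By Vitali's theorem, it is enough to prove $f_n(b)\to0$ for all sufficiently small real $b>0$.

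*Step 2: the sparse part.* Let $N$ be the matrix (5) for $bA$. We recall its relation to nonbacktracking walks (cf. Ref. [15]). Let $Q_{ij}$ be the sum of $\prod_e\rho_e$ over such walks from $i$ to $j$. For small $b$, the walks of length $\ell$ from a vertex have total absolute weight at most $2^{-\ell}$.

Let $Q_{i\to k,j}$ be the contribution of walks whose first step is $i\to k$. Then
$$Q_{i\to k,j}=\rho_{ik}(Q_{kj}-Q_{k\to i,j}).$$
Solving this together with the equation in which $i$ and $k$ are exchanged gives
$$Q_{i\to k,j}=\frac{\rho_{ik}Q_{kj}-\rho_{ik}^2Q_{ij}}{1-\rho_{ik}^2}.$$
Thus the identity $Q_{ij}=\delta_{ij}+\sum_kQ_{i\to k,j}$ says that $NQ=I$.

If the ball of radius $\ell$ around $i$ is a tree, then $Q_{ij}=(\rho_b)_{ij}+O(2^{-\ell})$ for $j=i$ and for the neighbors $j$ of $i$. With $s=V^{1/2}N^{-1}V^{1/2}$, it follows that
$$\operatorname{tr}X(N^{-1}-\rho_b)\to0,\qquad \operatorname{tr}s-\bar v\to0.\tag{14}$$

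*Step 3: the dense part.* This step is a case of free subordination [16], which we derive directly. Put $u=bW-bR(b\bar v)I$. Since $\Psi_b^{-1}=N-V^{1/2}uV^{1/2}$,
$$\Psi_b-N^{-1}=N^{-1}V^{1/2}\,u(I-su)^{-1}\,V^{1/2}N^{-1}.\tag{15}$$
For small $b$, the matrices $N-I$, $V^{1/2}$ and $X$ lie in $\mathcal S$, and the inverses in Eq. (15) are uniformly convergent Neumann series.

Every subsequence has a further subsequence along which all joint moments converge. By (W3), in the limiting tracial $C^*$-algebra with trace $\varphi$, the element $u$ is free from the algebra $\mathcal B$ generated by $N$, $V^{1/2}$ and $X$. By Eq. (14), its R-transform is
$$R_u(z)=bR(bz)-bR(b\varphi(s)).$$

Define $\mathcal M(y)=\varphi\big(u(1-su)^{-1}y\big)$ for $y\in\mathcal B$. This functional has norm at most $Cb$. Expand it by the free moment-cumulant formula [17] and sum over the block containing the first $u$. The series converge absolutely for small $b$.

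Each gap inside this block contributes $\varphi(s)+\mathcal M(s^2)$. The part after the block contributes $\varphi(y)+\mathcal M(ys)$. Therefore
$$\mathcal M(y)=p\,[\varphi(y)+\mathcal M(ys)],\qquad p=R_u\big(\varphi(s)+\mathcal M(s^2)\big).$$
The first equation gives $\|\mathcal M\|\le C|p|$, and the second gives $|p|\le Cb^2\|\mathcal M\|$. Hence $\mathcal M=0$ for small $b$.

Equation (15) now gives $\operatorname{tr}X(\Psi_b-N^{-1})\to0$. Together with Eq. (14), this proves the lemma. ∎

We now verify the hypotheses of Theorem 1 for Eq. (7). Equation (5) gives $\operatorname{Tr}\rho_bN=n$. By Lemma 2,
$$n=\operatorname{Tr}\Psi_b\Psi_b^{-1}=n+n\bar v\,bR(b\bar v)-b\operatorname{Tr}WH_b^{-1}+o(n).$$
Thus, for each $b>0$,
$$\operatorname{Tr}WH_b^{-1}=n\bar vR(b\bar v)+o(n).\tag{16}$$

The difference $\hat\chi_b-H_b^{-1}$ has rank at most one and bounded norm. Lemma 2 therefore gives $a_b=o(n)$. By Eq. (3), the energy inconsistency is
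$$e_b=\sum_{(i,j)\in E}A_{ij}\big[(\hat\chi_b)_{ij}-\sqrt{v_iv_j}\,(\rho_b)_{ij}\big]+\tfrac12\big[\operatorname{Tr}W\hat\chi_b-n\bar vR(b\bar v)\big].$$
For each $b>0$ this is $o(n)$ uniformly in $m$, by Lemma 2 and Eq. (16). Both inconsistencies are at most $Cn$. Dominated convergence gives Eq. (2) with $\varepsilon\to0$, which proves Eq. (9).

To check the Lipschitz condition, write $\hat\chi_\beta=(V^{-1}+Y)^{-1}$. The matrix $Y$ is bounded. Under a variation $dm$, the bounded degrees and $|d\bar v|\le2\|dm\|/\sqrt n$ give $\|dY\|_F+\|dV\|_F\le C\|dm\|$. Moreover,
$$d\hat\chi_\beta=(I-\hat\chi_\beta Y)\,dV\,(I-Y\hat\chi_\beta)-\hat\chi_\beta\,dY\,\hat\chi_\beta .$$
Thus $L$ is bounded, and Theorem 1 yields, uniformly in $h$,
$$\|\hat m-m^*\|^2=o(n),\qquad \|\hat\chi_\beta(m^*)-\chi^*\|_1=o(n).\tag{17}$$

### D. Connection to the Diagonal Matching Equation

It remains to compare an arbitrary I-SusP solution with $\hat m$. Put $w_i=\beta^2\sum_jW_{ij}^2v_j$ and $\epsilon_n=\max|W_{ij}|$.

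We apply Eq. (4) to pairs outside $E$. The remainders in one row sum to $O(\epsilon_n)$, since $\sum_j|W_{ij}|^3\le\epsilon_n\|W\|^2$. The terms on $E$ and on the diagonal also contribute errors $O(\epsilon_n)$ per row. Hence
$$\nabla G_{\rm B}(m;\beta J)=\nabla\hat G_\beta(m)+\big[\operatorname{diag}(w)-\beta R(\beta\bar v)I\big]m+O(\epsilon_n)\tag{18}$$
in each coordinate. In operator norm,
$$\nabla^2G_{\rm B}(m;\beta J)=\nabla^2G_{\rm B}(m;\beta A)-\beta W+\operatorname{diag}(w)-2\beta^2(W\circ W\circ mm^{\mathsf T})+O(\epsilon_n).$$
By (W2),
$$H^\circ:=\nabla^2G_{\rm B}(m;\beta J)-\operatorname{diag}(w)+\beta R(\beta\bar v)I=H_\beta-\frac{2\beta^2\sigma^2}nmm^{\mathsf T}+o(1).$$

Stability gives $H^\circ\succeq\gamma I/2$ for large $n$, so Eq. (13) applies. Let $\chi^\circ=(H^\circ)^{-1}$. The matrix $V^{-1/2}\chi^\circ V^{-1/2}$ differs from $\Psi_\beta$ by a bounded matrix of rank at most one plus a matrix of norm $o(1)$. Lemma 2 then gives
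$$\sum_i(\chi^\circ_{ii}/v_i-1)^2=o(n),\qquad \|\chi^\circ-\hat\chi_\beta(m)\|_1=o(n).\tag{19}$$

Now take $m=m^\dagger$ and $D=\Lambda+\operatorname{diag}(w)-\beta R(\beta\bar v)I$. Equation (6) becomes
$$(\chi^\dagger)^{-1}=H^\circ+D,\qquad \nabla\hat G_\beta(m)+Dm=h+O(\epsilon_n).\tag{20}$$

*The diagonal parameters.* We have $\chi^\circ-\chi^\dagger=\chi^\circ D\chi^\dagger$. Multiply by $D$ and take the trace. Using $\chi^\circ\succeq cV$ and $\chi^\dagger_{ii}=v_i$, we obtain
$$\sum_iD_iv_i(\chi^\circ_{ii}/v_i-1)=\operatorname{Tr}(\chi^\circ D\chi^\dagger D)\ge c\sum_iD_i^2v_i^2 .$$
The Cauchy-Schwarz inequality and Eq. (19) give
$$\sum_iD_i^2v_i^2=o(n).\tag{21}$$
By (W2), $\sum_i(w_i-\beta^2\sigma^2\bar v)^2=o(n)$. This proves Eq. (11). It also follows that
$$\|\chi^\circ-\chi^\dagger\|_1\le\|\chi^\circ V^{-1/2}\|\,\|V^{1/2}D(\chi^\dagger)^{1/2}\|_F\,\|(\chi^\dagger)^{1/2}\|_F\le C\Big(n\sum_iD_i^2v_i^2\Big)^{1/2}=o(n).\tag{22}$$

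*The magnetizations.* Equation (21) says little about $D_i$ at nearly frozen spins, so we also need a one-sided bound. The inequality $H^\circ_{ii}+D_i\ge1/\chi^\dagger_{ii}=1/v_i$ gives $D_i\ge-C_1$ for a constant $C_1>0$.

Put $y_i=\tanh^{-1}m_i-\tanh^{-1}\hat m_i$ and
$$\Theta=\sum_iy_i(m_i-\hat m_i)\ge\|m-\hat m\|^2 .$$
Since $\nabla^2\hat G_\beta\succeq cV^{-1}$ and $\nabla\hat G_\beta(\hat m)=h$, Eq. (20) gives
$$c\Theta\le\sum_iD_im_i(\hat m_i-m_i)+o(n).$$
Let $\ell=2C_1/c$. We bound the summands in three cases.

- If $D_i\ge0$, the summand is at most $D_i(|m_i|-m_i^2)\le D_iv_i$.
- If $D_i<0$ and $|y_i|\le\ell$, then $|m_i-\hat m_i|\le\ell e^{2\ell}v_i$, so the summand is at most $\ell e^{2\ell}|D_i|v_i$.
- If $D_i<0$ and $|y_i|>\ell$, it is at most $(c/2)\,y_i(m_i-\hat m_i)$.

Thus $c\Theta/2\le C\sum_i|D_i|v_i+o(n)=o(n)$. With Eq. (17), this proves the first limit in Eq. (10).

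Finally,
$$\|\hat\chi_\beta(m^\dagger)-\hat\chi_\beta(m^*)\|_1\le L\sqrt n\,\|m^\dagger-m^*\|=o(n).$$
Together with Eqs. (17), (19) and (22), this proves the second limit. All estimates are uniform in $h$ and in the solution, so Theorem 2 is proved. ∎

## IV. Comparison with Belief Propagation and the Adaptive TAP Equation

The next theorem shows that both ingredients of I-SusP are needed.

**Theorem 3.** In the setting of Theorem 2, suppose that $\liminf_n\|A\|_F^2/n>0$ and $R(z)\not\equiv\sigma^2z$. The latter means that $\mu$ is neither a semicircle law nor a point mass. Then there are fields $h=h_n$ and $c>0$ such that, for all large $n$, every BP fixed point and every adaptive TAP solution satisfies $\|m-m^*\|^2\ge cn$.

*Proof.* Since the degrees and entries are bounded, a greedy choice gives an induced matching of $\lfloor\delta n\rfloor$ edges $e=(i_e,j_e)$ with $|A_e|\ge\delta$, for some $\delta>0$. By analyticity, we can choose $r\in(0,1)$ such that
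$$\kappa:=\beta R\big(\beta(1-\delta r^2)\big)-\beta^2\sigma^2(1-\delta r^2)\ne0 .$$
Let $m^\circ$ equal $r$ at the vertices $j_e$ and zero elsewhere, and put $h=\nabla\hat G_\beta(m^\circ)$. By Eq. (17), $\|m^*-m^\circ\|^2=o(n)$.

Suppose that, along a subsequence, one of the two methods has a solution with $\|m-m^\circ\|^2=o(n)$. Call a vector *negligible* if, for each $\eta>0$, only $o(n)$ of its coordinates exceed $\eta$ in absolute value.

*BP.* The vector $\nabla\hat G_\beta(m)-h$ is negligible, because $\hat G_\beta-G_0$ has a bounded Hessian and $|m_i^\circ|\le r<1$. By Eq. (18) and (W2), $\kappa m^\circ$ is then negligible. This is a contradiction.

*Adaptive TAP.* Let $J'$ be $J$ with its diagonal removed. The equations are
$$\tanh^{-1}m-\beta J'm+\Lambda m=h,\qquad \chi^{-1}=V^{-1}+\Lambda-\beta J'\succ0,\qquad \chi_{ii}=v_i .$$
As before, $\Lambda_i\ge0$. Taking the trace of $\chi\chi^{-1}$ gives
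$$\sum_i\Lambda_iv_i=\beta\operatorname{Tr}J'\chi\le Cn .$$
Since $m^\circ$ vanishes at the vertices $i_e$, Markov's inequality shows that $\Lambda m$ is negligible on them. Comparing the first equation with $h=\nabla\hat G_\beta(m^\circ)$ at these vertices, we find that the vector with coordinates
$$\partial_x\phi(\beta A_e,0,r)+\beta A_er$$
is negligible.

Equations (3) and (5) give $\partial_x\partial_y\phi=-\theta/(2\sqrt\Delta)$, and $\partial_x\phi(k,0,0)=0$ by symmetry. Integration yields
$$\partial_x\phi(k,0,r)=-\tfrac12\sinh^{-1}(r\sinh2k).$$
For $k\ne0$ this differs from $-kr$, by strict convexity of $\sinh$ on the positive half-line. The difference is bounded away from zero over the compact range of the $\beta|A_e|$. This is again a contradiction. ∎

## V. Conclusion

We have shown that the error of a convex approximate GFE is controlled by its diagonal and energy inconsistencies. For the sum of a bounded-degree, locally tree-like network and a rotationally invariant network, this proves the asymptotic exactness of I-SusP for all fields under the stability condition (8). On the same models, BP and the adaptive TAP equation can both have errors of order one per spin.

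The errors in Theorem 2 are averaged over the system. The theorem concerns the solutions of the I-SusP equations and does not assert that a particular iteration converges. We do not claim that condition (8) is necessary. For a given field, exactness may persist to lower temperatures, and proving this would require a version of Lemma 1 that is local in $m$.

## Appendix A: Rotationally Invariant Matrices Are Diffuse

We condition on $A$ and on the eigenvalues of $W$. The law of $W$ is unchanged if $O$ is taken to be Haar on $SO(n)$. We use two known results.

1. If $F$ is $L$-Lipschitz on $SO(n)$ for the Frobenius norm, then $\Pr(|F-\mathbb EF|>t)\le2e^{-cnt^2/L^2}$ [18].
2. Two bounded deterministic families with convergent moments become asymptotically free in expectation when one is conjugated by a Haar orthogonal matrix [19].

The failure probabilities below are summable, so the conclusions hold almost surely.

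*(W1).* The entry $W_{ij}$ is $C$-Lipschitz in $O$ and has mean $\delta_{ij}\operatorname{tr}W$. Hence, for all large $n$,
$$\max|W_{ij}|\le\eta_n:=|\operatorname{tr}W|+n^{-1/3}\to0 .$$

*(W2).* Let $U_{ij}=\min\{W_{ij}^2,\eta_n^2\}$, so that eventually $U=W\circ W$. For a unit vector $x$, the function $x^{\mathsf T}Ux$ is $C\eta_n$-Lipschitz in $O$. The tail bound $2e^{-cnt^2/\eta_n^2}$ permits a union bound over a $1/4$-net of the sphere with $9^n$ points. Thus $\|U-\mathbb EU\|\to0$.

By permutation invariance, the off-diagonal entries of $\mathbb EU$ are equal. Its diagonal entries are at most $\eta_n^2$, and $n^{-1}\sum_{i,j}\mathbb EU_{ij}=\operatorname{tr}W^2+o(1)\to\sigma^2$. This proves (W2).

*(W3).* Fix an alternating product of centered polynomials in $W$ and in $B_1,\dots,B_k\in\mathcal S$, and let $F$ be its normalized trace. The second result, applied along subsequences, gives $\sup_B|\mathbb EF|\to0$.

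The function $F$ is $C/\sqrt n$-Lipschitz in $O$, so its tails are at most $2e^{-cn^2t^2}$. It is also $C$-Lipschitz in the entries of the $B_j$ for the maximum norm. Since $|E|=O(n)$, the set $\mathcal S^k$ has a $t$-net of size $(C/t)^{Cn}$. A union bound gives $\sup_B|F|\to0$. It suffices to treat the countably many products of centered monomials, so (W3) follows.

## Appendix B: Explicit Range of Stability

We first show that
$$R(z)\ge0,\qquad 2zR'(z)\le\lambda\qquad(0<z<1/\lambda).\tag{B1}$$
If $\lambda=0$, then $\mu=\delta_0$ and $R=0$. Otherwise, rescale so that $\lambda=1$. Jensen's inequality gives $g(\omega)\ge1/\omega$, and hence $z_\mu\ge1$ and $R\ge0$.

Let $\omega=R(z)+1/z>1$ and $\zeta=1/(\omega-t)$, where $t$ has law $\mu$. Then
$$0<\zeta\le\frac1{\omega-1},\qquad \mathbb E\zeta=z,\qquad \mathbb E\frac{(\zeta-z)^2}\zeta=z^2R,\qquad zR'=\frac1z-\frac z{\mathbb E\zeta^2}.$$
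The bound $\mathbb E\zeta^2\le z/(\omega-1)$ gives $zR'\le1-R$, which suffices when $R\ge1/2$. The bound $\mathbb E\zeta^2\le z^2+z^2R/(\omega-1)$ gives
$$zR'\le\frac R{1-z(1-2R)},$$
which is at most $1/2$ when $R\le1/2$. This proves Eq. (B1).

Now suppose that $\nabla^2G_{\rm B}(m;bA)\succeq(1-\alpha)V^{-1}$ for all $m$, all $b\le\beta$ and all large $n$, where
$$\alpha+\max\{\beta\lambda,2\beta^2\sigma^2\}<1 .$$
Then $\beta<z_\mu$. Write $V^{-1}=I+B$ with $B=\operatorname{diag}(m_i^2/v_i)$. The Cauchy-Schwarz inequality gives $mm^{\mathsf T}/n\preceq\bar vB$. By Eq. (B1), the left side of Eq. (8) is at least
$$\big(1-\alpha-\beta\lambda-o(1)\big)I+\big(1-\alpha-\max\{2\beta^2\sigma^2,\beta\lambda\}\big)B .$$
Thus $\beta$ is stable.

In Eq. (5), an edge contributes to $N-I$ a $2\times2$ block whose smallest eigenvalue is $-|\rho|/(1+|\rho|)\ge-\tau_{ij}/(1+\tau_{ij})$. Under Eq. (12), we may therefore take $\alpha$ slightly larger than the first term of that equation.

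For the second criterion, Eq. (4) and $\sum_jA_{ij}^2\le\|A\|^2$ give
$$\nabla^2G_{\rm B}(m;bA)\succeq V^{-1}-(c_0+Cc_0^2)I$$
with an absolute constant $C$. Since $I\preceq V^{-1}$, we may take $\alpha=c_0+Cc_0^2$. As $\beta\lambda\le c_0$ and $\beta\sigma\le c_0$, a sufficiently small $c_0$ proves Proposition 2. ∎
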